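# Revealed Preferences of One-Sided Matching with Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** I characterize the empirical content of the strict core in a Shapley–Scarf market where agents who look alike may have different preferences. The analyst sees one market and counts agents by type, type of endowment, and type of assignment. Preferences are strict rankings of the individual objects. The identifying assumption is that they are exchangeable within agent types, as they are when endowments are drawn by lottery. For fixed numbers of types, the largest probability that any such distribution of preferences gives to a table of counts $N$ is $\exp(-J(N))$, up to a factor polynomial in the number of agents. The index $J$ is the least dependence between endowment and assignment, given agent type, that remains after splitting the market into self-sufficient segments. This yields a necessary and sufficient condition for rationalizability in large markets, and a finite-sample test whose threshold is optimal up to a logarithmic term. With one agent type, the rationalizable matrices of trade shares are exactly the completely positive ones.

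## 1 Introduction

This paper determines what the core predicts about trade in indivisible goods when observationally identical agents may want different things. The market is that of Shapley and Scarf (1974), in which each agent brings one object and leaves with one. The analyst sorts agents and objects into types and records who traded what for what.

Tai (2022) solves this problem when agents of the same type have identical preferences and objects of the same type are identical. An allocation is then compatible with the strict core if and only if, within each market segment, agents of one type all receive the same type of object. The condition leaves no room for individual taste. Two similar neighbors who move to different districts refute it. Tai points out that unrestricted heterogeneity rationalizes every allocation, and he leaves smoother measures of rationalizability and statistical tests for future research.

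I show that the core remains falsifiable under heterogeneity of any form, provided that tastes are unrelated to endowments within an agent type. Formally, the preferences of agents of the same type are *exchangeable*. They need not be independent or belong to a parametric family. Objects of the same type may also differ in ways that agents see and the analyst does not. If endowments are drawn by lottery within types, the assumption holds for every fixed list of preferences.

Under this assumption every table of counts has positive probability for some distribution of preferences. The question is how large that probability can be made. Theorem 1 answers it up to a polynomial factor, for fixed numbers of types. Split the table into segments, each of which consumes what it owns. In each segment, measure the mutual information between endowment and assignment given agent type. If $J$ is the smallest possible total, then the largest possible probability is about $\exp(-J)$.

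It follows that a large market is rationalizable exactly when it splits into segments in which agents of the same type receive the same *distribution* of objects, whatever their endowments. It also follows that rejecting for large $J$ is a valid test on a single finite market, and that no test based on the counts does much better.

With one agent type, rationalizability means that the matrix of trade shares is completely positive. In particular, the matrix is symmetric and positive semidefinite. Flows between two districts must approximately offset each other, even though trade can run through long cycles. Efficiency and individual rationality do not imply these restrictions.

The difficulty is that trades are dependent. Each agent's options are set by everyone else's preferences, and the market may break into many unobserved segments of bounded size, within which no law of large numbers applies. I use an exact inclusion–exclusion identity for top trading cycles. In expectation its terms become averages of determinants, and I show that each is nonnegative.

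This paper belongs to the literature on revealed preference in aggregate matchings. Echenique, Lee, Shum and Yenmez (2013) treat two-sided markets. The closest work is Tai (2022) and a recent preprint (arXiv:2512.23352), which characterizes efficiency with individual rationality, and the weak core, in housing markets. These characterizations assume common preferences within types. The step taken here parallels the move from individual to stochastic revealed preference in demand theory (McFadden and Richter, 1990; Kitamura and Stoye, 2018), except that budgets here are unobserved and endogenous. Choo and Siow (2006), Menzel (2015), and Galichon and Salanié (2022) admit heterogeneity in two-sided markets under separability or distributional restrictions on taste shocks.

A second related literature studies top trading cycles with random inputs. Knuth (1996) and Abdulkadiroğlu and Sönmez (1998) show that the core from random endowments has the same distribution as random serial dictatorship. Frieze and Pittel (1995) and Che and Tercieux (2026) analyze large random markets, and Leshno and Lo (2021) analyze a continuum. My results concern the joint distribution of endowments and assignments, and the upper bounds hold uniformly over exchangeable preferences.

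## 2 Model

### 2.1 Without transfers

There is a set $\mathcal A$ of $n$ agents, a finite set $A$ of agent types, and a finite set $H$ of object types. As in Tai (2022), the letters $A$ and $H$ also denote cardinalities. Put $d=AH^2$.

Agent $a$ has type $t_a\in A$. She owns one object, called object $a$, whose type is $e_a\in H$. She has a strict ranking $\succ_a$ of all $n$ objects. An allocation is a permutation $\sigma$ of $\mathcal A$. Agent $a$ receives object $\sigma(a)$, whose type is $x_a=e_{\sigma(a)}$.

**Definition 1.** An allocation is in the **strict core** if no coalition can redistribute its own objects so that every member is weakly better off and some member is strictly better off.

The strict core contains exactly one allocation, which I call the core, and top trading cycles (TTC) finds it (Shapley and Scarf, 1974; Roth and Postlewaite, 1977). In TTC, each remaining agent points to the owner of her favorite remaining object. The members of one cycle take the objects they point to and leave, and the step repeats. The outcome does not depend on which cycle is chosen at each step.

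An **economy** consists of fixed data $(\mathcal A,t,e)$ and a probability distribution over preference profiles.

**Definition 2.** An economy is **exchangeable** if $(\succ_{\pi(a)})_a$ has the same distribution as $(\succ_a)_a$ for every permutation $\pi$ of $\mathcal A$ that preserves agent types. The objects are not relabeled.

For an array $M\in\mathbb R^{A\times H\times H}$, a dot denotes summation over an index, and $|M|$ is the $\ell^1$ norm. A **table** is a nonnegative array that is balanced:
$$M(\cdot,h,\cdot)=M(\cdot,\cdot,h)\qquad\text{for all }h\in H.$$
The analyst observes the table of the core,
$$\mathbf N(i,e,x)=\#\{a:t_a=i,\ e_a=e,\ x_a=x\}.$$

**Definition 3.** The **likelihood** $L(N)$ of an integer table $N$ is the maximum of $\Pr(\mathbf N=N)$ over exchangeable economies. A table $\mu$ with $|\mu|=1$ is **NT-rationalizable** if $\mathbf N/n\to\mu$ in probability along some sequence of exchangeable economies with $n\to\infty$.

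### 2.2 With transfers

For comparison, suppose agent $a$ gets utility $v_a(b)+m$ from object $b$ and money $m$, with no limit on payments. Assume that the vectors $v_a$ are exchangeable within types and that the surplus-maximizing allocation is almost surely unique. Every core outcome uses that allocation, since otherwise the grand coalition blocks.

Define the likelihood $L_T$ and **T-rationalizability** as in Definition 3. This model differs from Tai's model with transfers in that payments are unobserved and budgets do not bind.

### 2.3 Discussion

Exchangeability covers identical preferences within types. It also covers independent draws from arbitrary type-specific distributions, with or without common shocks. Finally, it covers any fixed preferences when a uniform lottery within each type decides who owns which object, with agents named by the objects they win. It excludes sorting into endowments on unobserved tastes, and attachment to an object because one owns it. Coarser agent types make the assumption stronger and the test sharper.

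Identical objects are accommodated by breaking ties among copies in a fixed common order, which preserves exchangeability. When agents are indifferent exactly between copies, TTC with fixed tie-breaking selects the strict core whenever it is nonempty, and the strict core is unique up to copies (Sandholtz and Tai, 2026). The upper bounds below therefore apply to that setting. The matching lower bounds use unobserved differences among objects of the same type. Proposition 1 treats a case without such differences.

### 2.4 Segments

The **dependence** of a table is
$$D(M)=\sum_{i,e,x}M(i,e,x)\log\frac{M(i,e,x)\,M(i,\cdot,\cdot)}{M(i,e,\cdot)\,M(i,\cdot,x)},$$
where empty cells contribute zero. This is $|M|$ times the mutual information between endowment and assignment, conditional on agent type. It is continuous, homogeneous of degree one, and lies between $0$ and $|M|\log H$. By Gibbs' inequality,
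$$D(M)=\min_{\rho}\sum_{i,e,x}M(i,e,x)\log\frac{M(i,e,x)}{M(i,e,\cdot)\rho_i(x)},\tag{1}$$
where each $\rho_i$ ranges over probability vectors on $H$.

**Definition 4.** A table has **equal treatment** if $D(M)=0$, that is, if $M(i,e,x)=M(i,e,\cdot)\rho_i(x)$ for some probability vectors $\rho_i$. A **segmentation** of $M$ is a finite list of tables that sum to $M$. The **index** of $M$ is
$$J(M)=\inf\Big\{\sum_sD(M^s):(M^s)\text{ is a segmentation of }M\Big\}.$$

Segments must be balanced, but they may share object types and need not be integer. Lemma 5 shows that the infimum is attained with at most $d+1$ segments. The dimension of the minimization therefore does not grow with $n$.

## 3 Rationalizability

### 3.1 Without transfers

**Example 1.** There are 2,000 agents of one type, and two object types. Rows are endowments and columns are assignments:
$$N'=\begin{pmatrix}800&200\\200&800\end{pmatrix},\qquad N''=\begin{pmatrix}400&600\\600&400\end{pmatrix}.$$
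Both tables violate Tai's condition. But $J(N')=0$, because
$$N'=\begin{pmatrix}200&200\\200&200\end{pmatrix}+\begin{pmatrix}600&0\\0&0\end{pmatrix}+\begin{pmatrix}0&0\\0&600\end{pmatrix}.$$
I return to $N''$ below.

Let $n_i$ be the number of agents of type $i$, and put
$$\kappa=\prod_{i\in A}\binom{n_i+H-1}{H-1}\le(n+1)^{A(H-1)}.$$
The main result is the following.

**Theorem 1.** *There is a constant $c$, depending only on $A$ and $H$, such that every integer table $N$ with $n\ge1$ agents satisfies*
$$(n+1)^{-c}\exp(-J(N))\ \le\ L(N)\ \le\ \kappa\exp(-J(N)).$$
*If preferences are also required to be independent across agents, the lower bound still holds, and the upper bound holds with $1$ in place of $\kappa$.*

*Proof.* See Appendix B.

The theorem identifies all restrictions that the core places on trade shares in large markets.

**Theorem 2.** *For a table $\mu$ with $|\mu|=1$, these statements are equivalent:*

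1. *$\mu$ is NT-rationalizable.*
2. *$\mu$ has a segmentation in which every segment has equal treatment.*
3. *$J(\mu)=0$.*

*If they fail, there is $\varepsilon>0$ such that $\Pr(|\mathbf N/n-\mu|\le\varepsilon)\le\exp(-\varepsilon n)$ in all sufficiently large exchangeable economies.*

*Proof.* See Appendix C.

The upper bound in Theorem 1 comes from a moment inequality. Call a score $f:A\times H\times H\to\mathbb R$ **admissible** if $\langle M,f\rangle\le D(M)$ for every table $M$.

**Theorem 3.** *In every exchangeable economy, every admissible score satisfies*
$$\mathbb E\exp\Big(\sum_{a\in\mathcal A}f(t_a,e_a,x_a)\Big)\le\kappa.$$
*If preferences are also independent across agents, the bound is $1$.*

*Proof.* See Appendix B.

*Proof sketch of Theorems 1 and 3.* For the lower bound, turn the segments into quality tiers that all agents rank alike, as Tai does. Within a tier, let agents draw favorite object types at random. If the draws reproduce the segment, demand equals supply and everyone receives her favorite. This happens with probability about $\exp(-D)$.

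For Theorem 3, consider each set $R$ of agents that can remain at some point of TTC. Whether $R$ can remain depends only on preferences outside $R$. An alternating sum writes $\kappa$ as the exponential in the theorem plus one term for each nonempty $R$.

With independent preferences, and $1$ in place of $\kappa$, the expected term is a nonnegative multiple of $\det(I-Q)$. Here $Q$ is the matrix of first-choice probabilities in $R$, weighted by $\exp f$. Admissibility bounds the spectral radius of $Q$ by one, so the determinant is nonnegative. With exchangeable preferences, the binomial coefficients in $\kappa$ compensate for sampling without replacement. Convex duality then gives the upper bound in Theorem 1. ∎

### 3.2 Discussion and related results

Tai's segments are the strongly connected components of a trading graph, and his condition says that each $\rho_i$ is a point mass in each component. Theorem 2 allows any $\rho_i$ and lets segments overlap in object types. The requirement that each segment consume what it owns is what keeps the theory falsifiable.

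Theorem 1 also shows that $J$ is the appropriate measure of a violation. It is the negative log-likelihood of the best explanation, up to $O(\log(n+1))$.

**Corollary 1.** *Fix $\alpha\in(0,1)$. The test that rejects when*
$$J(\mathbf N)\ge\log(1/\alpha)+d\log(n+1)$$
*rejects with probability at most $\alpha$ in every exchangeable economy. Any nonrandomized test based on $\mathbf N$ with this property must accept whenever $J(\mathbf N)<\log(1/\alpha)-c\log(n+1)$.*

*Proof.* At most $(n+1)^{AH(H-1)}$ tables are possible in a given economy. Theorem 1 and a union bound give
$$\Pr(J(\mathbf N)\ge\tau)\le(n+1)^d\exp(-\tau).\tag{2}$$
A test of level $\alpha$ cannot reject a table with $L(N)>\alpha$, so the lower bound gives the second claim. ∎

This form of optimality follows Hoeffding (1965). The test is also consistent. If observed shares converge to a table that is not NT-rationalizable, the statistic grows linearly in $n$, because $J$ is homogeneous and lower semicontinuous (Lemma 5).

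With one agent type, as when a single lottery assigns all endowments, a table is an $H\times H$ matrix. A matrix is **completely positive** if it is a finite sum of matrices $vv^\top$ with $v\ge0$.

**Corollary 2.** *Let $A=1$. A table $\mu$ with $|\mu|=1$ is NT-rationalizable if and only if it is completely positive.*

*Proof.* An equal-treatment table of mass one is the product of its two margins. Balance makes the margins equal. So the equal-treatment tables are exactly the matrices $vv^\top$ with $v\ge0$, and Theorem 2 applies. ∎

For $H\le4$, a nonnegative matrix is completely positive exactly when it is symmetric and positive semidefinite (Maxfield and Minc, 1962). When $H$ is part of the input, recognizing completely positive rational matrices is NP-hard (Dickinson and Gijben, 2014). Deciding NT-rationalizability is therefore NP-hard as well. Particular restrictions are nevertheless easy to test.

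**Corollary 3.** *Let $A=1$, and fix a simple graph on $H$ whose largest clique has $\omega\ge2$ vertices. Put $p=1-1/\omega$ and take $q\in(p,1)$. In an exchangeable economy, the probability that $e_a$ and $x_a$ are adjacent for at least $qn$ agents is at most*
$$(n+1)^{H-1}\exp\Big(-n\Big[q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\Big]\Big).$$

*Proof.* Let $w(e,x)=q/p$ for adjacent pairs and $(1-q)/(1-p)$ otherwise. Motzkin and Straus (1965) show that, for any probability vector $\rho$, the sum of $\rho(e)\rho(x)$ over ordered adjacent pairs is at most $p$. For a table $M$ of mass one with margins $\rho$, Jensen's inequality then gives
$$\langle M,\log w\rangle-D(M)\le\log\sum_{e,x}\rho(e)\rho(x)w(e,x)\le0.$$
So $\log w$ is admissible. Apply Theorem 3 and Markov's inequality. ∎

**Example 1, continued.** Take the graph with one edge and $q=0.6$. The admissible score above has $\langle N'',\log w\rangle=D(N'')$, so $J(N'')=D(N'')\approx40.27$. The test of Corollary 1 rejects $N''$ at the one percent level. By Corollary 3, no exchangeable economy of this size gives probability above $10^{-14}$ to 1,200 or more agents changing object type.

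**Example 2.** Five equally large districts lie on a ring, and $A=1$. In each district, 46% of residents stay and 27% move to each neighboring district. This matrix is symmetric and positive definite, since $0.46+0.54\cos(4\pi/5)>0$. It is still not NT-rationalizable. The ring has $\omega=2$, so in the limit at most half of the agents can move next door.

The next example shows that the restrictions do not follow from weaker solution concepts.

**Example 3.** Let $A=1$ and $H=3$. Objects come in commonly ranked tiers, with one object of each type in each tier. For each tier, each agent independently draws $2\succ3\succ1$ or $1\succ2\succ3$ with equal probability. Nobody ranks 3 first, so the core has no three-way trades and its table is symmetric.

In about one tier in eight, the owners of 1 and 3 have the first ranking and the owner of 2 has the second. In those tiers, depart from the core by giving the owners of $1,2,3$ the objects $3,1,2$. Two of them get their favorite in the tier, and the third improves on her endowment.

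Any reallocation within a coalition that hurts no member must stay within tiers. The new allocation is therefore individually rational and Pareto efficient, and no coalition can make all of its members strictly better off. Yet its flow from 2 to 1 exceeds the reverse flow by about $n/24$. The test rejects it with probability tending to one.

If objects of the same type are known to be identical, the table can also reveal demand.

**Proposition 1.** *Let $A=1$. Consider economies in which agents independently draw strict rankings of object types from a distribution $\nu$ that does not vary with $n$, and rank copies by a fixed common order. Let $\mu$ be a nonsingular table with $|\mu|=1$. Then $\mathbf N/n\to\mu$ in probability, for some $\nu$ and some sequence of such economies with $n\to\infty$, if and only if the object types can be listed as $h_1,\dots,h_H$ so that*
$$\mu=\sum_{k=1}^H\lambda_k\rho_k\rho_k^\top,$$
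*where $\lambda_k>0$, $\rho_k$ is a probability vector on $B_k=\{h_k,\dots,h_H\}$, and $\rho_k\le\rho_{k+1}$ on $B_{k+1}$ for $k<H$. For each $\nu$ that generates $\mu$, there is such a representation in which $\rho_k(h)$ is the $\nu$-probability that $h$ is best in $B_k$.*

*Proof.* See Appendix C.

The vectors $\sqrt{\lambda_k}\rho_k$ are the columns of the Cholesky factor of $\mu$ in the listed order, which is the order in which object types run out. Given that order, one market identifies the choice shares on $H$ nested menus. Without it, there are at most $H!$ candidates.

### 3.3 With transfers

With unlimited transfers, the allocation of objects does not depend on who owned them. This is the Coase theorem, and it reduces the problem to Fisher's exact test.

**Proposition 2.** *In the model of Section 2.2, $\log L_T(N)=-D(N)+O(\log(n+1))$, with a constant depending only on $A$ and $H$. A table of mass one is T-rationalizable if and only if it has equal treatment.*

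*Proof.* See Appendix C.

By Theorem 2, the NT-rationalizable tables are thus the convex hull of the T-rationalizable ones. Money forces equal treatment across the whole market, while barter forces it only within segments.

## 4 Conclusion

Common preferences within types are not needed to falsify the core. Exchangeability is enough, and a lottery over endowments guarantees it. For fixed numbers of types, one index gives the likelihood of the data up to a polynomial factor. It characterizes rationalizability in large markets and provides a nearly optimal test.

Two questions remain. I have not optimized the polynomial factors, which matter when types are numerous relative to agents. And the identification result in Proposition 1 is proved only for one agent type.

## Appendix A. Results for top trading cycles

Fix a preference profile, and let $\sigma$ be its core. For $R\subseteq\mathcal A$, let $\sigma_R$ be the core of the submarket formed by the agents in $R$ and their objects. Let $\operatorname{top}_R(a)$ be agent $a$'s favorite object in $R$. Let $\mathcal C(R)$ be the set of cycles of the map $\operatorname{top}_R:R\to R$. These cycles are disjoint, and each is a cycle of $\sigma_R$. For a collection $T$ of cycles, $U_T$ is the set of their members.

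Call $R$ **residual** if $\sigma(R)=R$ and every agent outside $R$ prefers her assignment to every object in $R$. Both $\emptyset$ and $\mathcal A$ are residual.

**Lemma 1.** *If $R$ is residual, then $\sigma$ agrees with $\sigma_R$ on $R$ and with $\sigma_{\mathcal A\setminus R}$ outside $R$. Whether $R$ is residual depends only on the preferences of agents outside $R$.*

*Proof.* The restriction of $\sigma$ to an invariant set is the core of that submarket, since a coalition that blocks there also blocks $\sigma$. This proves the first claim.

For the second, I show that $R$ is residual if and only if every $a\notin R$ prefers $\sigma_{\mathcal A\setminus R}(a)$ to all objects in $R$. Necessity follows from the first claim. For sufficiency, run TTC on $\mathcal A\setminus R$. The members of each departing cycle point to objects that they prefer to everything in $R$. The same sequence of cycles is therefore a valid start for TTC in the whole market. ∎

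The next identity uses the sign cancellation familiar from Cartier and Foata (1969). The setting resembles the cycle popping of Wilson (1996), but an agent's successive choices here can be arbitrarily dependent.

**Lemma 2.** *Let $w(a,b)$ be real numbers, and let $K$ be a real function on subsets of $\mathcal A$. Put $W(U)=\prod_{a\in U}w(a,\sigma(a))$ and*
$$\Phi(R)=\sum_{T\subseteq\mathcal C(R)}(-1)^{|T|}K(R\setminus U_T)\prod_{a\in U_T}w(a,\operatorname{top}_R(a)).$$
*Then*
$$K(\mathcal A)=\sum_{R\text{ residual}}W(\mathcal A\setminus R)\,\Phi(R).\tag{3}$$

*Proof.* For a residual set $R'$, let $\mathcal M(R')$ consist of the cycles $C$ of $\sigma$ outside $R'$ such that no agent outside $R'$ strictly prefers an object of $C$ to her assignment. I claim that $R'=R\setminus U_T$ defines a bijection between

- pairs $(R,T)$ with $R$ residual and $T\subseteq\mathcal C(R)$, and
- pairs $(R',T)$ with $R'$ residual and $T\subseteq\mathcal M(R')$.

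Take a pair of the first kind. By Lemma 1, the cycles in $T$ are cycles of $\sigma$, and their members receive their favorites in $R$. So nobody outside $R'$ strictly prefers an object of $R$ to her assignment. Hence $R'$ is residual and $T\subseteq\mathcal M(R')$.

Take a pair of the second kind, and set $R=R'\cup U_T$. This set is invariant under $\sigma$, and again nobody outside $R'$ strictly prefers an object of $R$ to her assignment. Hence $R$ is residual, and the members of $U_T$ receive their favorites in $R$. So $T\subseteq\mathcal C(R)$, which proves the claim.

The right side of (3) therefore equals
$$\sum_{R'\text{ residual}}K(R')\,W(\mathcal A\setminus R')\sum_{T\subseteq\mathcal M(R')}(-1)^{|T|}.$$
The inner sum vanishes unless $\mathcal M(R')$ is empty. If $R'\ne\mathcal A$, the last cycle to leave in TTC on $\mathcal A\setminus R'$ belongs to $\mathcal M(R')$, because its objects were available whenever an agent left. Only $R'=\mathcal A$ contributes. ∎

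The last lemma concerns the preferences used for the lower bounds. Take a partition of $\mathcal A$ into ordered groups $\mathcal A_s$, and probability vectors $\rho_i^s$ on $H$. Under **tiered preferences**, each agent of type $i$ draws a target type from $\rho_i^s$ for every $s$, with all draws independent. She ranks objects of earlier groups above objects of later groups. Within group $s$, she puts objects of her target type first. A fixed common order settles all other comparisons.

These preferences are independent across agents and exchangeable. Write $y_a$ for agent $a$'s target in her own group.

**Lemma 3.** *Under tiered preferences, suppose that $\delta\ge0$ and that, for all $h$,*
$$\#\{a\in\mathcal A_s:y_a=h\}\le\#\{a\in\mathcal A_s:e_a=h\}+\delta.$$
*Then at most $2^H\delta$ agents in $\mathcal A_s$ have $x_a\ne y_a$.*

*Proof.* All agents point into the earliest remaining group, so TTC clears the groups in order and each trades internally. List the object types $h_1,\dots,h_H$ in the order in which they run out in group $s$, with absent types first and ties broken arbitrarily.

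Let $r_k$ count the agents in the group who target $h_k$ and miss it. Such an agent leaves after $h_k$ has run out, so she receives a type later in the list. The group's supply of $h_k$ is therefore at most the number who target it, minus $r_k$, plus $\sum_{j<k}r_j$. Hence $r_k\le\delta+\sum_{j<k}r_j$. Induction gives $\sum_kr_k\le(2^H-1)\delta$. ∎

## Appendix B. Proofs of Theorems 1 and 3

For a square matrix $X$, let $X[B]$ be its principal submatrix on $B$. The empty determinant is $1$. The next lemma adapts the variational formula for a principal eigenvalue (Donsker and Varadhan, 1975).

**Lemma 4.** *Let $f$ be admissible, let $\emptyset\ne A'\subseteq A$, and let $S=A'\times H$. For each $i\in A'$, let $\bar\rho_i$ be a probability vector on $S$. Define*
$$\bar Q\big((i,e),(j,x)\big)=\bar\rho_i(j,x)\exp f(i,e,x).$$
*Then every principal minor of $I-\bar Q$ is nonnegative.*

*Proof.* I first show that the spectral radius $r$ of $\bar Q$ is at most one. Assume $r>0$. By Perron–Frobenius theory, some irreducible principal submatrix has a positive right eigenvector $v$ with eigenvalue $r$. On its index set,
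$$P(s,s')=\frac{\bar Q(s,s')v(s')}{r\,v(s)}$$
is a stochastic matrix. Let $\pi$ be its stationary distribution. Set $\phi(s,s')=\pi(s)P(s,s')$ on this index set and $\phi=0$ elsewhere.

The two margins of $\phi$ agree. Hence $M(i,e,x)=\sum_j\phi((i,e),(j,x))$ is a table of mass one, and the terms in $\log v$ cancel in the following average:
$$\langle M,f\rangle-\log r=\sum_{s=(i,e)}\sum_{s'}\phi(s,s')\log\frac{\phi(s,s')}{\pi(s)\bar\rho_i(s')}.$$
By the log-sum inequality over $j$, and then (1), the right side is at least
$$\sum_{i,e,x}M(i,e,x)\log\frac{M(i,e,x)}{M(i,e,\cdot)\sum_j\bar\rho_i(j,x)}\ \ge\ D(M).$$
Admissibility gives $\log r\le0$.

Since $\bar Q$ is nonnegative, each $\bar Q[B]$ also has spectral radius at most one. So $\det(I-\theta\bar Q[B])$ has no zero for $\theta\in[0,1)$. It equals $1$ at $\theta=0$, and is therefore nonnegative at $\theta=1$. ∎

*Proof of Theorem 3.* Apply Lemma 2 with
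$$w(a,b)=\exp f(t_a,e_a,e_b),\qquad K(R)=\prod_i\binom{m_i+H-1}{H-1},$$
where $m_i$ is the number of type $i$ agents in $R$. The left side of (3) is $\kappa$. The term for $R=\emptyset$ is $W(\mathcal A)$, the exponential in the theorem. It suffices to show that every other term has nonnegative expectation.

Fix $R\ne\emptyset$, and let $A'$ be the set of agent types present in $R$. Let $\mathcal F_R$ record the preferences of all agents outside $R$ and, for each type, the unordered list of the preferences of its members in $R$. By Lemma 1, the nonnegative factor $\mathbf 1\{R\text{ residual}\}\,W(\mathcal A\setminus R)$ is determined by $\mathcal F_R$. So it is enough to prove
$$\mathbb E[\Phi(R)\mid\mathcal F_R]\ge0.\tag{4}$$

*Step 1: the expectation as a sum of minors.* By exchangeability, conditional on $\mathcal F_R$, each type's list is dealt to its members in $R$ uniformly at random, independently across types. Let $\rho_i(b)$ be the share of type $i$'s list whose favorite in $R$ is object $b$.

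A collection of disjoint cycles in $R$ is a set $U\subseteq R$ together with a permutation $\gamma$ of $U$. Let $u_i$ count the type $i$ agents in $U$, and write $(m)_u=m(m-1)\cdots(m-u+1)$. The objects $\gamma(a)$ are distinct, so
$$\Pr\big(\operatorname{top}_R=\gamma\text{ on }U\mid\mathcal F_R\big)=\prod_{a\in U}\rho_{t_a}(\gamma(a))\prod_{i\in A'}\frac{m_i^{u_i}}{(m_i)_{u_i}}.$$
Also,
$$\frac{K(R\setminus U)}{K(R)}=\prod_{i\in A'}\frac{(m_i)_{u_i}}{(m_i+H-1)_{u_i}}.$$
If $\gamma$ has $k$ cycles, then $(-1)^k=(-1)^{|U|}\operatorname{sgn}\gamma$. Define the $R\times R$ matrix $Q(a,b)=\rho_{t_a}(b)w(a,b)$. Summing over $\gamma$ gives
$$\frac{\mathbb E[\Phi(R)\mid\mathcal F_R]}{K(R)}=\sum_{U\subseteq R}(-1)^{|U|}\det Q[U]\prod_{i\in A'}\frac{m_i^{u_i}}{(m_i+H-1)_{u_i}}.\tag{5}$$

*Step 2: the sum as an average of determinants.* For $i\in A'$, let $G_i$ be independent auxiliary Gamma variables with shape $m_i+H$ and scale one. Put $z_i=m_i/G_i$. Then
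$$\mathbb E z_i^u=\frac{m_i^u}{(m_i+H-1)_u}\qquad\text{for }0\le u\le m_i+H-1.$$
This range includes all $u\le\max(m_i,H)$. So (5) equals $\mathbb E_z\det(I-ZQ)$, where $Z$ is diagonal with entries $z_{t_a}$.

Row $a$ of $Q$ depends only on $(t_a,e_a)\in S=A'\times H$. Write $Q=FV$, where
$$F(a,s)=\mathbf 1\{(t_a,e_a)=s\},\qquad V((i,e),b)=\rho_i(b)\exp f(i,e,e_b).$$
Then $\bar Q=VF$ has the form in Lemma 4, with $\bar\rho_i(s)=\sum_b\rho_i(b)F(b,s)$. Let $\bar Z$ be diagonal on $S$, with entry $z_i$ at $(i,e)$. Since $ZF=F\bar Z$, the identity $\det(I-XY)=\det(I-YX)$ gives
$$\det(I-ZQ)=\det(I-\bar Z\bar Q).\tag{6}$$

*Step 3: the sign.* Write $I-\bar Z\bar Q=(I-\bar Z)+\bar Z(I-\bar Q)$ and expand row by row:
$$\det(I-\bar Z\bar Q)=\sum_{B\subseteq S}\det\big((I-\bar Q)[B]\big)\prod_{i\in A'}z_i^{b_i}(1-z_i)^{H-b_i}.$$
Here $b_i$ counts the elements of $B$ with agent type $i$. The minors are nonnegative by Lemma 4, and the $z_i$ are independent. It remains to sign the expectation of a single factor. Dropping the index $i$,
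$$\mathbb E\big[z^b(1-z)^{H-b}\big]=\frac{m^b}{(m+H-1)!}\,g_{H-b},\qquad g_k=\int_0^\infty(y-m)^ky^{m-1}\exp(-y)\,dy.$$
We have $g_0>0$ and $g_1=0$. The derivative of $y^m\exp(-y)$ is $-(y-m)y^{m-1}\exp(-y)$, so integration by parts gives
$$g_{k+1}=k(g_k+mg_{k-1})\qquad\text{for }k\ge1.$$
Thus every $g_k$ is nonnegative, and (4) follows.

*Independent preferences.* Take $K\equiv1$, and condition only on the preferences outside $R$. Agents of one type have the same distribution of preferences. Let $\rho_i(b)$ now be the probability that a type $i$ agent's favorite in $R$ is $b$. The expansion in Step 1, followed by (6) with all $z_i=1$, shows that the conditional expectation of $\Phi(R)$ is
$$\sum_{U\subseteq R}(-1)^{|U|}\det Q[U]=\det(I-Q)=\det(I-\bar Q)\ge0.$$
Identity (3) then gives $\mathbb E W(\mathcal A)\le1$. ∎

**Lemma 5.** *The infimum defining $J(M)$ is attained with at most $d+1$ segments. Moreover, $J(M)=\sup\langle M,f\rangle$ over admissible $f$. In particular, $J$ is lower semicontinuous and homogeneous of degree one.*

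*Proof.* Homogeneity follows from that of $D$, so restrict attention to the compact convex set $\Delta$ of tables of mass one. Let $\Gamma$ be the convex hull of the graph of $D$ over $\Delta$. It is compact and has dimension at most $d$. By definition, $J(M)=\min\{y:(M,y)\in\Gamma\}$. Carathéodory's theorem gives the first claim.

This formula also shows that $J$ is convex and lower semicontinuous on $\Delta$. It is therefore the supremum of its affine minorants. An affine function on $\Delta$ has the form $\langle\cdot,f\rangle$, and it lies below $J$ exactly when it lies below $D$. ∎

*Proof of Theorem 1.* (Upper bound.) For every admissible $f$, Theorem 3 gives
$$\Pr(\mathbf N=N)\exp\langle N,f\rangle\le\kappa,$$
with $1$ in place of $\kappa$ under independence. Take the supremum over $f$ and apply Lemma 5.

(Lower bound.) Take an optimal segmentation $(M^s)$ of $N$ with at most $d+1$ segments. Constants below depend only on $A$ and $H$.

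*Step 1: rounding.* View a table as a flow on the vertex set $H$, with an arc from $e$ to $x$ for each cell $(i,e,x)$. By balance, the support of a nonzero table contains a directed cycle of length at most $H$. Subtracting the largest possible multiple of this cycle empties a cell. So each $M^s$ is a nonnegative combination of at most $d$ cycles.

Round the coefficients down. This gives an integer table $N^s\le M^s$ with $|M^s-N^s|\le dH$. The remainder $N^0=N-\sum_{s\ge1}N^s$ is an integer table of bounded mass, so $D(N^0)=O(1)$.

The function $D$ is a signed sum of boundedly many terms $y\log y$, where $y\in[0,n]$ is a cell or a margin. A bounded change in $y$ changes such a term by $O(\log(n+1))$. Hence
$$\sum_{s\ge0}D(N^s)\le J(N)+O(\log(n+1)).\tag{7}$$

*Step 2: preferences.* Form groups $\mathcal A_s$, for $s\ge0$, with $N^s(i,e,\cdot)$ agents of type $i$ and endowment type $e$. Use tiered preferences with $\rho_i^s(x)=N^s(i,\cdot,x)/N^s(i,\cdot,\cdot)$, chosen arbitrarily when the denominator is zero.

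Let $E$ be the event that, in every group $s$, the counts of $(t_a,e_a,y_a)$ equal $N^s$. Each $N^s$ is balanced, so on $E$ Lemma 3 applies with $\delta=0$. Every agent then receives her target, and $\mathbf N=N$.

In $m$ independent draws from a distribution $\rho$ on $H$, the counts $(m_x)$ have probability at least
$$(m+1)^{-H}\exp\Big(-\sum_xm_x\log\frac{m_x}{m\rho(x)}\Big)$$
(Cover and Thomas, 2006, Theorem 11.1.4). Multiplying over the triples $(s,i,e)$ gives
$$\Pr(E)\ge(n+1)^{-d(d+2)}\exp\Big(-\sum_{s\ge0}D(N^s)\Big).$$
Together with (7), this proves the lower bound. ∎

## Appendix C. Proof of Theorem 2 and related results

*Proof of Theorem 2.* Statements 2 and 3 are equivalent because the infimum defining $J$ is attained.

Suppose $J(\mu)>0$. By lower semicontinuity, there is $\varepsilon>0$ such that $J\ge2\varepsilon$ on all tables within distance $\varepsilon$ of $\mu$. By (2),
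$$\Pr(|\mathbf N/n-\mu|\le\varepsilon)\le(n+1)^d\exp(-2\varepsilon n).$$
This proves the last claim of the theorem, and shows that statement 1 implies statement 3.

Now suppose $\mu=\sum_s\mu^s$, where the $\mu^s$ are tables with $\mu^s(i,e,x)=\mu^s(i,e,\cdot)\rho_i^s(x)$. Form groups with $n\mu^s(i,e,\cdot)+O(1)$ agents of type $i$ and endowment type $e$, and use tiered preferences with these $\rho_i^s$. By the law of large numbers, the counts of $(t_a,e_a,y_a)$ in group $s$ are $n\mu^s+o_p(n)$. Since $\mu^s$ is balanced, Lemma 3 applies with $\delta=o_p(n)$. All but $o_p(n)$ agents receive their targets, so $\mathbf N/n\to\mu$ in probability. ∎

The limit in the next proof is the simultaneous eating process of Bogomolnaia and Moulin (2001). Che and Kojima (2010) obtain that process as the limit of random serial dictatorship.

*Proof of Proposition 1.* Let $q$ be the margin of $\mu$. It is strictly positive because $\mu$ is nonsingular. Fix any $\nu$ and any sequence of economies whose endowment shares converge to $q$. Let $\rho_B(h)$ be the $\nu$-probability that $h$ is best in the nonempty set $B\subseteq H$. If $h\in B'\subseteq B$, then $\rho_B(h)\le\rho_{B'}(h)$.

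*Step 1: phases.* Divide TTC into phases according to the set $B$ of object types that remain. These sets form a chain. The owners of type $e$ leave in the tie-breaking order, so those who leave in phase $B$ form an interval of that order. Let its length be $\ell_B(e)$.

Kolmogorov's maximal inequality gives a law of large numbers uniformly over intervals. So $\ell_B(e)\rho_B(x)+o_p(n)$ of these owners receive type $x$. Each phase is balanced, which gives $\ell_B=|\ell_B|\rho_B+o_p(n)$. Hence
$$\mathbf N=\sum_B|\ell_B|\,\rho_B\rho_B^\top+o_p(n),\qquad nq=\sum_B|\ell_B|\,\rho_B+o_p(n).\tag{8}$$

*Step 2: uniqueness.* I claim that $q=\sum_B\lambda_B\rho_B$ has at most one nonnegative solution supported on a chain. Let $B^1\supset B^2\supset\cdots$ be the support of a solution, and put $q^k=\sum_{j\ge k}\lambda_{B^j}\rho_{B^j}$.

If $h\in B^k$ and $q^k(h)=0$, then $\rho_{B^k}(h)=0$. Monotonicity gives $\rho_{B^j}(h)=0$ for all $j<k$, so $q(h)=0$, a contradiction. Thus $B^k$ is the support of $q^k$. Since $q^{k+1}$ has smaller support, $\lambda_{B^k}$ is the largest $\lambda$ with $q^k-\lambda\rho_{B^k}\ge0$. Starting from $q^1=q$, these two facts determine the solution.

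By (8) and compactness, a solution exists and $|\ell_B|/n\to\lambda_B$ in probability. Therefore $\mathbf N/n\to\sum_B\lambda_B\rho_B\rho_B^\top$.

*Step 3: the equivalence.* If this limit is the nonsingular matrix $\mu$, the chain has $H$ members. This proves necessity and the last claim.

Conversely, take a representation as in the proposition. Draw $Y_1$ from $\rho_1$. For $k<H$, set $Y_{k+1}=Y_k$ unless $Y_k=h_k$. In that case, draw $Y_{k+1}$ from $B_{k+1}$ with probabilities $(\rho_{k+1}(h)-\rho_k(h))/\rho_k(h_k)$. Then $Y_k$ has distribution $\rho_k$.

Rank the distinct values of $Y_1,\dots,Y_H$ in order of appearance, with all other types below them. The best element of $B_k$ is $Y_k$. Let $\nu$ be the distribution of this ranking. Then $q=\sum_k\lambda_k\rho_{B_k}$, so Step 2 shows that the limit is $\mu$. ∎

*Proof of Proposition 2.* Permuting the valuation vectors among agents permutes the unique surplus-maximizing allocation in the same way. So $(x_a)$ is exchangeable within agent types. Conditional on $\mathbf N$ having the margins $N(i,e,\cdot)$ and $N(i,\cdot,x)$, the probability of $N$ is therefore
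$$\prod_i\frac{\prod_eN(i,e,\cdot)!\ \prod_xN(i,\cdot,x)!}{N(i,\cdot,\cdot)!\ \prod_{e,x}N(i,e,x)!}.\tag{9}$$
This is an upper bound on $L_T(N)$. To attain it, fix an allocation with table $N$, which exists by balance. Let each agent value her assigned object at one and all other objects at zero. Then shuffle the valuation vectors uniformly within types. By Stirling's formula, the logarithm of (9) is $-D(N)+O(\log(n+1))$.

If $D(\mu)>0$, continuity of $D$ and a union bound show that $\mu$ is not T-rationalizable. If $D(\mu)=0$, round large multiples of $\mu$ to integer tables as in the proof of Theorem 1, and use the shuffled valuations. By the law of large numbers for sampling without replacement, the shares of each type present in $\mu$ converge to
$$\mu(i,e,\cdot)\,\mu(i,\cdot,x)/\mu(i,\cdot,\cdot)=\mu(i,e,x).$$
∎
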